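# A Short Proof of Local Convergence of the SAA Nonlinear Lagrange Algorithm for Constrained Minimax Stochastic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Wang, He, and Wu for their sample average approximation (SAA) nonlinear Lagrange algorithm. The proof consists of one descent inequality and a compactness argument. We assume smoothness, dominated i.i.d. sampling, linear independence, strict complementarity, and second-order sufficiency, with a small penalty parameter $t$ and subproblems solved on a small ball around the solution. The iterates then converge with probability one as the sample size and iteration number tend to infinity jointly, provided that the initial multipliers are nearly optimal and the initial value estimate has error at most a small constant times $t$. They also converge from every other starting point from which the deterministic algorithm converges. This formulation corrects the original in two respects. Its independence assumption cannot be satisfied, and once that is repaired, its tolerance for the initial value estimate cannot be independent of $t$.

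## 1. Introduction

Constrained minimax stochastic optimization asks for a decision that minimizes the largest of several expected losses under constraints in expectation:

$$
\min_{x\in\mathbb R^n}\ \max_{i\in M}F_i(x)\quad\text{s.t.}\quad G_j(x)\le 0\ \ (j\in P),\qquad H_l(x)=0\ \ (l\in Q). \tag{1}
$$

Here $M,P,Q$ are disjoint finite index sets, and $C(x):=(F,G,H)(x)=\mathbb E[c(x,\xi)]$ for a random vector $\xi$ and an integrand $c=(f,g,h)$.

Nonlinear Lagrange methods deal with the nonsmooth maximum, and the SAA method deals with the expectations. He, Liu, and Wang [2] studied a nonlinear Lagrange algorithm for the deterministic problem. Wang, He, and Wu [1] combined it with SAA; an earlier combination of the two methods is in [3].

To describe the algorithm, write $\lambda=(u,v,y)$ for the multipliers and $z$ for an estimate of the optimal value. Let $W$ be the set of states $w=(\lambda,z)$ with $u\ge0$, $\sum_i u_i=1$, and $v\ge0$. For $t>0$, the nonlinear Lagrange function is $t\ln\phi$, where

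$$
\phi(x,w)=\sum_{i\in M}u_ie^{(F_i(x)-z)/t}+\sum_{j\in P}v_j\big(e^{G_j(x)/t}-1\big)+\frac{y\cdot H(x)}{t}+\frac{\|H(x)\|^2}{2t^2}. \tag{2}
$$

Let $S$ be the closed ball of small radius $\delta$ around the solution $x^*$. The subproblem in [1] is written over $\mathbb R^n$, but its assumptions and convergence analysis concern only $S$, so we make this localization explicit. The stopping test is omitted because we study infinite sequences.

**Algorithm 1.**

*Step 1.* Choose $t>0$ and $w^{(0)}\in W$, and set $k=0$.

*Step 2.* Take any minimizer $x^{(k)}$ of $t\ln\phi(\cdot,w^{(k)})$ on $S$.

*Step 3.* With $x=x^{(k)}$ and $w=w^{(k)}$, define $w^{(k+1)}=w^+$ by

$$
\begin{aligned}
z^+&=t\ln\sum_{i\in M}u_ie^{F_i(x)/t}, & u_i^+&=u_ie^{(F_i(x)-z^+)/t},\\
v_j^+&=v_je^{G_j(x)/t}, & y^+&=y+H(x)/t.
\end{aligned} \tag{3}
$$

Increase $k$ by one and repeat from Step 2.

We call $(x,w^+)$ an *exact step* from $w$. If $\phi(\cdot,w)>0$ on $S$, Step 2 amounts to minimizing $\phi(\cdot,w)$. Otherwise the logarithm is either nowhere defined or unbounded below, and we say that the algorithm *breaks down*.

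The main result of [1], its Theorem 7, asserts local convergence with probability one of the sampled version of Algorithm 1. Its proof estimates the sampling error in each term of (2), compares sampled and exact iterates by induction, and then invokes the deterministic convergence theorem [2, Theorem 3.1]. We replace this entire chain, including the deterministic theorem, by showing that one explicit function decreases at every exact step near the solution. The proof needs no implicit function theorem, matrix inverse, or uniqueness of minimizers. It also yields a joint limit in the sample size and iteration number, whereas the argument in [1] takes the sample size to infinity first.

The printed statement needs two corrections.

- Its hypotheses are inconsistent, so it is vacuously true (Remark 2). We use a weaker independence assumption, the standard one for minimax problems.
- With that assumption, the claimed $t$-independent tolerance for $z^{(0)}$ is false (Example 9). We prove convergence for a tolerance proportional to $t$, which is the best possible order. We also cover every starting point from which Algorithm 1 converges, the only property of the starting point that the proof in [1] uses.

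The ideas behind our argument have well-known precedents. The entropy distance to an optimal multiplier comes from the theory of the exponential multiplier method; see Tseng and Bertsekas [4]. Adding the squared error of a second block of variables is the classical device for the alternating direction method [5, Appendix A]. It applies here because Algorithm 1 minimizes $z+t\phi$ first in $x$ and then in $z$. Alternating exponential schemes appear in [6], and Xie, Yang, and Li [7] prove a local descent inequality for the quadratic scheme on nonconvex problems. That a Lyapunov function gives stability under perturbations is a standard principle [8]. None of these results is used as a black box.

Section 2 lists the assumptions and proves two elementary lemmas. Section 3 proves the descent inequality and the main theorem. Section 4 works out the example, and Section 5 concludes.

## 2. Preliminaries

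Fix a point $x^*$ and a state $w^*=(\lambda^*,z^*)\in W$ with $z^*=\max_iF_i(x^*)$. Put $L=\lambda^*\cdot C$ and $I=M\cup P$. Let $\mathbf 1$ be the vector with entries $1$ on $M$ and $0$ on $P\cup Q$, so that $\lambda\cdot\mathbf 1=1$ on $W$. An index set used as a subscript selects a subvector. The assumptions are lettered as in [1].

(a) The function $c(\cdot,\xi)$ is continuous on $S$ for every $\xi$. Its expectation $C$ is differentiable on $S$ and twice differentiable at $x^*$.

(b) There is an integrable $\bar p$ with $\sup_{x\in S}\|c(x,\xi)\|\le\bar p(\xi)$ almost surely.

(c) The samples $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.

(d) The active set is $A=\{i:F_i(x^*)=z^*\}\cup\{j:G_j(x^*)=0\}\cup Q$.

(e) The point $x^*$ is feasible, $\nabla L(x^*)=0$, and $\lambda^*_\alpha=0$ for $\alpha\notin A$.

(f) We have $\lambda^*_\alpha>0$ for $\alpha\in A\cap I$.

(g) The vectors $(\nabla C_\alpha(x^*),\mathbf 1_\alpha)\in\mathbb R^{n+1}$, $\alpha\in A$, are linearly independent.

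(h) The matrix $\nabla^2L(x^*)$ is positive definite on the kernel of the Jacobian $C_A'(x^*)$.

*Remark 2.* In [1], smoothness is stated for the integrands and used tacitly for the expectations, for instance in (e) and (h). Assumption (a) records what is needed.

Assumption (g) of [1] asks that the gradients $\nabla C_\alpha(x^*)$, $\alpha\in A$, themselves be independent. This contradicts (e), which gives $\sum_{\alpha\in A}\lambda_\alpha^*\nabla C_\alpha(x^*)=0$ with $\lambda^*\cdot\mathbf 1=1$. Our weaker condition (g) is the usual independence condition for the epigraph form of (1).

The algorithm is unchanged by translating $x$, or by subtracting one constant from $z$ and all the $f_i$. Until the end of Section 3 we therefore take

$$
x^*=0,\qquad z^*=0 .
$$

Then $C_A(0)=0$, $L(0)=0$, and $C_\alpha(0)<0$ for $\alpha\notin A$.

The first lemma is a form of the Finsler–Debreu lemma [9].

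**Lemma 3.** *Under (a), (e), and (h), there is $K>0$ such that*

$$
L(x)+K\|C_A(x)-z\mathbf 1_A\|^2\ge\|x\|^2/K\qquad\text{for all }\|x\|\le 1/K,\ z\in\mathbb R. \tag{4}
$$

*Proof.* Otherwise, for each large integer $K$ there is a violating pair $(x_K,z_K)$, necessarily with $x_K\neq0$. Along a subsequence, $x_K/\|x_K\|$ tends to a unit vector $\eta$. Divide the violated inequality by $\|x_K\|^2$. Taylor's formula gives $\eta^T\nabla^2L(0)\eta\le0$ and $(C_A(x_K)-z_K\mathbf 1_A)/\|x_K\|\to0$. Hence $C_A'(0)\eta=\tau\mathbf 1_A$ for some $\tau\in\mathbb R$. Multiplying by $\lambda_A^*$ gives $\tau=\nabla L(0)\cdot\eta=0$, which contradicts (h). □

The second lemma is the classical uniform law of large numbers [10, Chapter 7], with its usual proof.

**Lemma 4.** *Under (a)–(c), with probability one, $C_N:=\frac1N\sum_{i=1}^Nc(\cdot,\xi_i)$ converges to $C$ uniformly on $S$.*

*Proof.* Let $\rho_r(\xi)$ be the supremum of $\|c(x,\xi)-c(x',\xi)\|$ over $x,x'\in S$ with $\|x-x'\|<r$. Dominated convergence gives $\mathbb E\rho_r\to0$ as $r\to0$. Cover $S$ by finitely many open balls of radius $r$ centered in $S$. The strong law, applied at the centers and to $\rho_r$, gives $\limsup_N\sup_S\|C_N-C\|\le2\,\mathbb E\rho_r$ almost surely. Let $r\to0$ along a sequence. □

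## 3. The SAA Nonlinear Lagrange Algorithm and Its Convergence

The algorithm of [1] is the following.

**Algorithm 5.** Fix a sample size $N$ and run Algorithm 1 with $C_N$ in place of $C$ in (2) and (3). Denote the resulting function by $\phi_N$ and the iterates by $x_N^{(k)},w_N^{(k)}$, where $w_N^{(0)}=w^{(0)}$.

Our analysis rests on the function

$$
V(w)=\sum_{\alpha\in I}\Big(\lambda_\alpha-\lambda^*_\alpha-\lambda^*_\alpha\ln\frac{\lambda_\alpha}{\lambda^*_\alpha}\Big)+\frac12\|y-y^*\|^2+\frac12\Big(\frac{z-z^*}{t}\Big)^2, \tag{5}
$$

in which the logarithmic term is omitted when $\lambda_\alpha^*=0$. For fixed $t$, the map $V:W\to[0,\infty]$ is continuous, has compact sublevel sets, and vanishes only at $w^*$.

**Theorem 6.** *Under (a) and (d)–(h), there is $\varepsilon\in(0,1)$ with the following property. If $\delta,t\in(0,\varepsilon]$ and $V(w)\le\varepsilon$, then $\phi(\cdot,w)>0$ on $S$, and every exact step $(x,w^+)$ from $w$ satisfies*

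$$
V(w^+)<V(w),\qquad\text{unless }x=x^*\text{ and }w^+=w=w^*. \tag{6}
$$

*Proof.* Consider any sequence of data $(\delta,t,w,x)$ such that $\delta,t,V(w)\to0$ and $x$ minimizes $\phi(\cdot,w)$ on $S$. It suffices to show that eventually $\phi(x,w)>0$ and (6) holds. All limits below refer to this sequence. Put

$$
s=C(x)/t,\qquad \zeta=z/t,\qquad \zeta^+=z^+/t,\qquad d=\zeta^+-\zeta,
$$

and let $\psi(r)=e^r-1-r$. Note that $\psi(r)\ge\frac13\min(r^2,|r|)$ for all real $r$.

**(A) The step is small.** Since $V(w)\to0$, the vector $\omega=(e^{-\zeta}u,v,y)$ tends to $\lambda^*$. By (2),

$$
\phi(x,w)=\sum_{\alpha\in I}\omega_\alpha e^{s_\alpha}-\sum_{j\in P}v_j+y\cdot s_Q+\tfrac12\|s_Q\|^2 .
$$

For $\alpha\notin A$, we have $\omega_\alpha\to0$ and eventually $C_\alpha<0$ on $S$. The corresponding terms are thus $o(1)$ both at $x$ and at $0$. Therefore $\phi(x,w)\le\phi(0,w)$ gives

$$
\sum_{\alpha\in A\cap I}\omega_\alpha\psi(s_\alpha)+\tfrac12\|s_Q\|^2\le-\omega_A\cdot s_A+o(1). \tag{7}
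$$

By (4) with $z=0$,

$$
-\lambda_A^*\cdot s_A=-L(x)/t\le K\|C_A(x)\|\,\|s_A\|.
$$

As $C_A(x)\to0$ and $\omega\to\lambda^*$, the right side of (7) is at most $o(1+\|s_A\|)$. By (f), the left side is at least a positive constant times $\min(\|s_A\|^2,\|s_A\|)$. Hence $s_A\to0$.

It follows that $\phi(x,w)\to1$, which proves positivity, and that

$$
\mu:=\big((\omega_\alpha e^{s_\alpha})_{\alpha\in I},\ y+s_Q\big)=(e^du^+,v^+,y^+)\longrightarrow\lambda^* .
$$

In particular $e^d=\mu\cdot\mathbf 1\to1$, so $d\to0$ and $\zeta^+\to0$.

**(B) An identity for the change of $V$.** With $b=s-\zeta^+\mathbf 1$, the update (3) reads $\lambda^+_\alpha=\lambda_\alpha e^{b_\alpha}$ for $\alpha\in I$, and $y^+=y+b_Q$. Thus

$$
V(w^+)-V(w)=\sum_{\alpha\in I}(\lambda_\alpha^+-\lambda_\alpha-\lambda^*_\alpha b_\alpha)+(y^+-y^*)\cdot b_Q-\tfrac12\|b_Q\|^2+\zeta^+d-\tfrac12d^2 .
$$

The sum $\sum_{i\in M}(u_i^+-u_i)$ is zero, so we may multiply it by $e^d$. This gives

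$$
\sum_{\alpha\in I}(\lambda_\alpha^+-\lambda_\alpha)=\sum_{\alpha\in I}\mu_\alpha(1-e^{-b_\alpha})=\sum_{\alpha\in I}\mu_\alpha\big(b_\alpha-\psi(-b_\alpha)\big).
$$

Substituting, and using $(\mu-\lambda^*)\cdot\mathbf 1=e^d-1$, we obtain

$$
V(w^+)-V(w)=(\mu-\lambda^*)\cdot s-R-\tfrac12d^2-\zeta^+\psi(d), \tag{8}
$$

where

$$
R=\sum_{\alpha\in I}\mu_\alpha\psi(-b_\alpha)+\tfrac12\|b_Q\|^2 .
$$

Every term of $R$ is nonnegative. By (A) and (f), eventually $R\ge\kappa\|b_A\|^2$ for a constant $\kappa>0$, and $|\zeta^+\psi(d)|\le d^2/4$.

**(C) Descent.** The point $x$ minimizes $\phi(\cdot,w)$ on the segment $[0,x]$, and $t\nabla_x\phi(x,w)=C'(x)^T\mu$. Hence

$$
\begin{aligned}
0\ge\mu\cdot C'(x)x&=\nabla L(x)\cdot x+(\mu-\lambda^*)\cdot C'(x)x\\
&=2L(x)+(\mu-\lambda^*)\cdot\big(C(x)-C(0)\big)+o(\|x\|^2),
\end{aligned}
$$

by Taylor's formula and $\mu\to\lambda^*$. Moreover, $(\mu-\lambda^*)\cdot C(0)=\sum_{\alpha\notin A}\mu_\alpha C_\alpha(0)\le0$. Applying (4) with $z=z^+$, we eventually have

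$$
(\mu-\lambda^*)\cdot s\le\frac{-2L(x)+o(\|x\|^2)}{t}\le2Kt\|b_A\|^2-\frac{\|x\|^2}{Kt}.
$$

Once $2Kt\le\kappa/2$, identity (8) yields

$$
V(w^+)-V(w)\le-\frac{\|x\|^2}{Kt}-\frac R2-\frac{d^2}{4}. \tag{9}
$$

Suppose that $V$ does not decrease strictly. Then $x=0$ and $d=R=0$. Thus $s_A=b_A=0$, which gives $z^+=z=0$. For $\alpha\notin A$ we have $b_\alpha<0$, so $R=0$ forces $\mu_\alpha=0$. Consequently $\mu=\lambda^+=\lambda$, and this vector is supported on $A$. Since $x=0$ is an interior minimizer, $C'(0)^T\lambda=0$. Also $\lambda\cdot\mathbf 1=1$. The vector $\lambda^*$ satisfies the same equations, so $\lambda=\lambda^*$ by (g). This proves (6). □

The main theorem now follows by compactness.

**Theorem 7.** *Assume (a)–(h). There are $\delta_0,\bar\delta>0$ and $\hat t\in(0,1)$ such that the following holds for all $\delta\in(0,\delta_0]$ and $t\in(0,\hat t)$. Suppose that $w^{(0)}\in W$ satisfies one of these conditions:*

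*(i) $\|\lambda^{(0)}-\lambda^*\|\le\bar\delta$ and $|z^{(0)}-z^*|\le\bar\delta\,t$;*

*(ii) for every choice of minimizers, Algorithm 1 started at $w^{(0)}$ never breaks down and $w^{(k)}\to w^*$.*

*Then, with probability one, for all sufficiently large $N$ Algorithm 5 never breaks down, and for every choice of minimizers*

$$
\big(x_N^{(k)},u_N^{(k)},v_N^{(k)},y_N^{(k)},z_N^{(k)}\big)\longrightarrow(x^*,u^*,v^*,y^*,z^*)\qquad\text{as }\min(N,k)\to\infty. \tag{10}
$$

*Proof.* Take $\delta_0=\hat t=\varepsilon$ from Theorem 6, and let $D=\{w\in W:V(w)\le\varepsilon\}$. By (5), we can choose $\bar\delta$ independently of $t$ so that (i) implies $w^{(0)}\in D$. Fix $\delta$, $t$, and an outcome for which $C_N\to C$ uniformly on $S$. By Lemma 4, almost every outcome qualifies. We use one observation.

> $(*)$ Let $N_\nu\to\infty$ and $w_\nu\to w$ in $W$, with $\phi(\cdot,w)>0$ on $S$. Then a step from $w_\nu$ with sample size $N_\nu$ exists for large $\nu$, and any sequence of such steps has a subsequence converging to an exact step from $w$.

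Indeed, $\phi_{N_\nu}(\cdot,w_\nu)\to\phi(\cdot,w)$ uniformly on the compact set $S$. These functions are therefore eventually positive, and cluster points of their minimizers minimize the limit. Finally, (3) is continuous in $w$ and the value $C(x)$. By Theorem 6, $(*)$ applies to every $w\in D$.

**(A) For large $N$, steps from $D$ exist and stay in $D$.** Existence follows from $(*)$ and compactness of $D$. If steps left $D$ for arbitrarily large $N$, then $(*)$ would give an exact step with $V(w)\le\varepsilon\le V(w^+)$, contradicting (6).

**(B) The iterates lie in $D$ for all large $N$ and $k$.** Under (i), this is immediate from (A). Under (ii), suppose it fails. By (A), for each $\nu$ there is then a run with sample size $N_\nu\ge\nu$ that does not reach $D$ within $\nu$ steps, possibly because it breaks down. Apply $(*)$ repeatedly and take a diagonal subsequence. This produces a run $(w^{(k)})$ of Algorithm 1 such that, for each $k$, the $k$th state of the $\nu$th run eventually exists and tends to $w^{(k)}$. By (ii), $V(w^{(k)})<\varepsilon$ for some $k$, a contradiction.

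**(C) Convergence.** Let $a=\limsup_{\min(N,k)\to\infty}V(w_N^{(k)})\le\varepsilon$. Choose $N_\nu,k_\nu\to\infty$ with $V(w_{N_\nu}^{(k_\nu+1)})\to a$ and $w_{N_\nu}^{(k_\nu)}\to w\in D$. By $(*)$, there is an exact step from $w$ with

$$
V(w)\le a=V(w^+).
$$

Now (6) gives $a=0$, that is, $w_N^{(k)}\to w^*$. By $(*)$ again, every cluster point of $x_N^{(k)}$ as $\min(N,k)\to\infty$ belongs to an exact step from $w^*$. Since $V$ cannot decrease from $0$, (6) shows that this point is $x^*$. □

*Remark 8.* No relation between $N$ and $k$ is required in (10). The limit also shows that $x_N^{(k)}$ is interior to $S$ for large $N$ and $k$, so it is then an unconstrained local minimizer of its subproblem. Taking $C_N=C$ in case (i) proves local convergence of the deterministic Algorithm 1.

## 4. Results for a Test Example

The following example can be computed in closed form. It shows that the factor $t$ in Theorem 7(i) is needed on both sides of $z^*$.

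*Example 9.* Take $n=1$, one objective $f(x,\xi)=1+x$, and one constraint $g(x,\xi)=-x$. Then $x^*=0$ and $u^*=v^*=z^*=1$. The vectors in (g) are $(1,1)$ and $(-1,0)$, and the kernel in (h) is trivial. Thus (a)–(h) hold, and Algorithms 1 and 5 coincide for every $N$.

Put $s=x/t$, $\zeta=(z-1)/t$, and $\ell=\ln v$. Then

$$
\phi=e^{s-\zeta}+e^{\ell-s}-e^{\ell}.
$$

Its minimizer is $s=(\zeta+\ell)/2$, its minimum is $e^\ell(2e^{-s}-1)$, and the update is $(\zeta,\ell)\mapsto(s,\ell-s)$. The minimum is negative when the minimizer is $s=1$. Let $t\le\delta/2$ and start from the optimal multipliers.

- If $z^{(0)}=z^*+2t$, the first minimizer is $s=1$, so the algorithm breaks down at once.
- If $z^{(0)}=z^*-4t$, the successive minimizers are $s=-2,0,1$, so it breaks down at the third subproblem.

Every fixed neighborhood of $w^*$ contains both starting points when $t$ is small. Hence no neighborhood independent of $t$ can serve for the algorithm of [1], which minimizes $t\ln\phi$.

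## 5. Conclusions

Under assumptions (a)–(h), with localized subproblems and a small penalty parameter, the function (5) decreases along exact steps near the solution. This fact gives local convergence of both the deterministic and the SAA algorithm, the latter with probability one and jointly in the sample size and iteration number. The tolerance for the initial multipliers is independent of $t$. The tolerance for the initial value estimate is of order $t$, and this order cannot be improved in general. Rates of convergence are not addressed here.
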